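# The Price of Clustering Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, von Luxburg and Pál showed that a risk minimizing clustering algorithm is stable if the risk has one minimizer, and unstable if it has finitely many which are exchanged by a symmetry. In this paper we prove an instability theorem which needs no symmetry, allows infinitely many minimizers, and holds for every algorithm with excess risk $K/\sqrt m$ on $m$ sample points. The decisive quantity is the radius $\rho$ of the set of influence functions of the minimizers. If $\rho>0$, all such algorithms are unstable, and if $\rho=0$, some are stable. For center based clustering on a ball, the least possible instability is $\exp(-(1+o(1))K^2/(2\rho^2))$ as $K\to\infty$, and one algorithm attains it without knowing the distribution. For distributions with a density we deduce that stability is equivalent to uniqueness for $k$-means, multivariate $k$-medians, the Gaussian normalized cut and, given an eigengap, standard spectral clustering.

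## 1 Introduction

A clustering is hard to trust if a second sample from the same source would produce a different one. This thought has made stability a common criterion for validating clusterings and for choosing the number of clusters. To interpret the criterion we have to know what causes instability. Is it a property of the data, or a weakness of the algorithm which a better algorithm would avoid?

Ben-David et al. (2006) studied algorithms which exactly minimize an empirical risk. Their Theorem 10 says that a unique minimizer of the true risk gives stability. Their Theorem 15 gives instability if there are finitely many minimizers and a symmetry of the distribution moves each of them. They conjectured that several minimizers always cause instability. For spectral clustering they argued the unstable case only informally.

Ben-David et al. (2007) proved the conjecture for $k$-means on distributions with finite support. The survey of von Luxburg (2010) states it for exact $k$-means in $\mathbb R^d$, referring to these two papers and sketching the symmetric case. Also for $k$-means, Rakhlin and Caponnetto (2006) determined how many sample points must be replaced to change the solution, Shamir and Tishby (2008) found the rate at which instability vanishes under uniqueness, and Cárcamo et al. (2024) studied uniqueness through the limit law of the optimal empirical risk. All these results concern empirical risk minimization.

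In this work we show that instability is forced by statistical accuracy itself. Suppose that two clusterings are tied, but react differently when the distribution is reweighted. A reweighting of size $t/\sqrt m$ then separates their risks by order $t/\sqrt m$. For large $t$ an accurate algorithm has to respond to this. But $m$ points cannot distinguish the reweighted distribution from the original one with certainty, so the algorithm sometimes responds when nothing has changed. We turn this into a lower bound for general differentiable risks, and show that its exponent is exact. We then verify its hypotheses for center based clustering and for both versions of spectral clustering considered by Ben-David et al. (2006). Along the way we extend the theorem of Ben-David et al. (2007) from squared distances to all powers $p>1$.

The change of measure is Le Cam's contiguity argument. It also underlies the conflict between consistent model selection and minimax estimation (Yang, 2005; Leeb and Pötscher, 2005). Mendelson (2008) perturbs distributions with tied minimizers to prove slow learning rates. With two minimizers, our limit problem and its threshold rule are those of the treatment choice literature (Hirano and Porter, 2009; Tetenov, 2012). Related trade-offs are known for stability under the change of one point (Chakraborty et al., 2026) and for feature selection (arXiv:2612.31638).

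Our results have two limits. We assume that the risk is differentiable in the distribution, so we do not prove the conjecture for arbitrary abstract risks. Moreover, when distinct minimizers have the same influence function, we settle the behavior of exact minimization only for finite support.

Sections 2 and 3 contain the definitions, and Section 4 the main theorem. Section 5 treats center based clustering and the matching upper bound. Section 6 treats spectral clustering.

## 2 Definitions

We fix a data space $X$, a probability distribution $P$ on it, and $k\ge2$. For a sample $S=(x_1,\dots,x_m)$, the empirical distribution is $P_S$. We write $Qf=\int f\,dQ$. The norm $\|\cdot\|_2$ is that of $L^2(P)$, and $\Phi$ is the standard normal distribution function.

**Definition 1 (Clustering algorithm).** *A* clustering *is a measurable map $C:X\to\{1,\dots,k\}$, with cells $C_j=C^{-1}(j)$. A* clustering algorithm *$A$ measurably maps samples to clusterings. It may be randomized, with fresh randomness in each run.*

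**Definition 2 (Clustering distance).** *A* clustering distance *$d_P$ is a pseudometric on clusterings with values in $[0,1]$. Two clusterings are* distinct *if their distance is positive.*

Sections 3 and 4 allow any clustering distance. Afterwards we use the Hamming distance, the probability that two independent points from $P$ share a cell in exactly one of the two clusterings. It satisfies $d_P(C,D)\le2P(C\ne D)$, and it vanishes exactly when the partitions agree up to labels and null sets.

**Definition 3 (Stability).** *For independent samples $S,S'\sim P^m$ let*
$$stab(A,P,m)=\mathbb E\,d_P(A(S),A(S')),\qquad stab(A,P)=\limsup_{m\to\infty}stab(A,P,m).$$
*The algorithm is* stable *on $P$ if $stab(A,P)=0$.*

## 3 Accurate algorithms and regular risks

A risk assigns a number $R(Q,C)\ge0$ to a distribution and a clustering. Put $opt(Q)=\inf_CR(Q,C)$ and $\Delta(Q,C)=R(Q,C)-opt(Q)$. Let $M$ be the set of minimizers of $R(P,\cdot)$. We say that $P$ has a *unique minimizer* if $M$ is non-empty and contains no two distinct clusterings.

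A *direction* is a bounded measurable function $h$ with $Ph=0$. For small $t$, the measure $P_{th}=(1+th)P$ is a probability distribution.

**Definition 4 (Accuracy).** *Let $K>0$. An algorithm is* $K$-accurate *at $P$ if for every direction $h$ and every $u>0$, with $Q_m=P_{h/\sqrt m}$,*
$$\limsup_{m\to\infty}\Pr_{S\sim Q_m^m}\big[\Delta(Q_m,A(S))>u/\sqrt m\big]\le K/u .$$
*It is* accurate *if it is $K$-accurate for some $K$.*

By Markov's inequality, any algorithm with expected excess risk at most $K/\sqrt m$ on all distributions $Q$ with $P/2\le Q\le2P$ is $K$-accurate. Taking $h=0$ shows that an accurate algorithm has $\Delta(P,A(S))\to0$ in probability.

**Note 1:** The likelihood ratio of $Q_m^m$ to $P^m$ has second moment $(1+\|h\|_2^2/m)^m\le e^{\|h\|_2^2}$ under $P^m$. By Cauchy–Schwarz, events whose probability tends to zero under $P^m$ have the same property under $Q_m^m$.

**Definition 5 (Regular risk).** *The risk is* regular *at $P$ if there are* influence functions *$\psi_C\in L^1(P)$, $C\in M$, with $P\psi_C=0$, such that the following hold for every direction $h$.*

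- (R1) *$\sup_C|R(P_{th},C)-R(P,C)|\to0$ as $t\downarrow0$.*
- (R2) *Every sequence with $\Delta(P,C^n)\to0$ has a subsequence converging in $d_P$ to an element of $M$.*
- (R3) *If $\Delta(P,C^n)\to0$, $d_P(C^n,C)\to0$ for some $C\in M$, and $0<t_n\to0$, then*
$$R(P_{t_nh},C^n)-R(P,C^n)=t_nP(h\psi_C)+o(t_n).$$

By (R2), $M$ is non-empty and compact, and every neighborhood of $M$ contains all clusterings of small enough excess risk. By (R3), minimizers at distance zero have the same influence function.

**Definition 6 (Ambiguity radius).** *The* ambiguity radius *of $P$ is*
$$\rho=\inf_{C\in M}\ \sup_{C'\in M}\|\psi_C-\psi_{C'}\|_2\in[0,\infty].$$

Thus $\rho=0$ exactly when all minimizers have the same influence function. We will need the following form of Danskin's envelope theorem.

**Proposition 7.** *If $R$ is regular at $P$, then for $C\in M$ and $t\downarrow0$,*
$$\Delta(P_{th},C)=t\max_{C'\in M}P\big(h(\psi_C-\psi_{C'})\big)+o(t).$$

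*Proof.* The lower bound is (R3) for constant sequences. For the upper bound let $t_n\downarrow0$ and choose $C^n$ with $\Delta(P_{t_nh},C^n)\le t_n^2$. By (R1) we have $\Delta(P,C^n)\to0$, so a subsequence converges to some $C'\in M$. Along it, (R3) gives $opt(P_{t_nh})\ge opt(P)+t_nP(h\psi_{C'})+o(t_n)$. Subtract this from the expansion of $R(P_{t_nh},C)$. □

## 4 Accuracy and instability

In this section $R$ is regular at $P$. Our bounds use the function
$$q(z)=\sup_{t>z}\ \Phi\big(\Phi^{-1}(1-z/t)-t\big),\qquad z>0.$$
It is positive. Taking $t=z+1$ and using $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, we get
$$q(z)\ge\Phi\big(-z-1-\sqrt{2\log(z+1)}\big)=e^{-(1+o(1))z^2/2}\qquad(z\to\infty).\tag{1}$$

We first show that an accurate algorithm cannot commit to any one minimizer.

**Lemma 8.** *Let $0<\sigma<\rho$ and $C\in M$. There is $\eta_C>0$ such that for every $K$ and every $K$-accurate algorithm $A$,*
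$$\liminf_{m\to\infty}\Pr_{S\sim P^m}\big[d_P(A(S),C)\ge\eta_C\big]\ge q(K/\sigma).$$

*Proof.* Choose $C'\in M$ such that $g=\psi_C-\psi_{C'}$ has $\|g\|_2>\sigma$. Let $\bar g$ be $g$ clipped to $[-b,b]$, with $b$ so large that $\bar g$ is non-constant and $\|\bar g\|_2>\sigma$. Put $h=(\bar g-P\bar g)/\|\bar g-P\bar g\|_2$. Since $Pg=0$ and $g\bar g\ge\bar g^2$, this direction satisfies $\|h\|_2=1$ and $P(hg)>\sigma$.

We claim that for some $\eta_C>0$,
$$d_P(D,C)<\eta_C\ \text{ and }\ 0<t<\eta_C\quad\Longrightarrow\quad\Delta(P_{th},D)>\sigma t.\tag{2}$$
Otherwise there are $D^n\to C$ and $0<t_n\to0$ with $\Delta(P_{t_nh},D^n)\le\sigma t_n$. By (R1), $\Delta(P,D^n)\to0$. Applying (R3) to $D^n$ and to the constant sequence $C'$ gives
$$\Delta(P_{t_nh},D^n)\ge R(P_{t_nh},D^n)-R(P_{t_nh},C')=\Delta(P,D^n)+t_nP(hg)+o(t_n).$$
This eventually exceeds $\sigma t_n$, a contradiction.

Now fix $t>K/\sigma$. Let $Q_m=P_{th/\sqrt m}$, and let $E_m$ be the event in the lemma. By (2) and accuracy,
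$$\liminf_m Q_m^m(E_m)\ge\beta:=1-K/(\sigma t).$$
Under $P^m$, the likelihood ratio $L_m=\prod_i(1+th(x_i)/\sqrt m)$ converges in distribution to $e^{tZ-t^2/2}$, with $Z$ standard normal. It is uniformly integrable by Note 1. Put $a=t-\Phi^{-1}(\beta)$ and $\lambda=e^{ta-t^2/2}$. Then
$$Q_m^m(E_m)-\lambda P^m(E_m)\le\mathbb E(L_m-\lambda)_+\longrightarrow\Phi(t-a)-\lambda\Phi(-a)=\beta-\lambda\Phi(-a).$$
Hence $\liminf_m P^m(E_m)\ge\Phi(-a)$. Take the supremum over $t$. □

**Theorem 9 (Instability from accuracy).** *Let $R$ be regular at $P$.*

1. *If $P$ has a unique minimizer, every accurate algorithm is stable on $P$.*
2. *If $\rho=0$, then for every $K>0$ some $K$-accurate algorithm is stable on $P$.*
3. *If $\rho>0$, no accurate algorithm is stable on $P$. More precisely, for each $\sigma\in(0,\rho)$ there is $\eta>0$ such that for every $K$ and every $K$-accurate $A$,*
$$\liminf_{m\to\infty}stab(A,P,m)\ge\eta\,q(K/\sigma).$$

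*Proof.* By (R2), the output of an accurate algorithm lies in any given neighborhood of $M$ with probability tending to one. This gives part 1, which is essentially Theorem 10 of Ben-David et al. (2006).

For part 2, always output a fixed $C\in M$. By Proposition 7, its excess risk under $P_{h/\sqrt m}$ is $o(m^{-1/2})$.

For part 3, cover the compact set $M$ by finitely many open balls $B_i$ with centers $C^i\in M$ and radii $\eta_{C^i}/2$. Let $\eta$ be the smallest radius. With probability tending to one, $A(S)$ lies in some $B_i$. Conditionally on the first run, Lemma 8 gives $d_P(A(S'),C^i)\ge\eta_{C^i}$ with probability at least $q(K/\sigma)-o(1)$. In that case $d_P(A(S),A(S'))\ge\eta$ by the triangle inequality. □

For $n$ symmetric minimizers, the bound of Ben-David et al. (2006) contains a factor $n^{-2}$. The next bound does not depend on $n$, and it is attained.

**Theorem 10 (Separated minimizers).** *Suppose that $0<\rho<\infty$ and that distinct minimizers have distance at least $r>0$. Let $\bar q=\min\{q(K/\rho),1/2\}$. Every $K$-accurate algorithm satisfies*
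$$\liminf_{m\to\infty}stab(A,P,m)\ge2r\,\bar q(1-\bar q).$$
*If there are exactly two minimizers, at distance $r$, and $q(K/\rho)\le1/2$, then some $K$-accurate algorithm has $stab(A,P)$ equal to this bound.*

*Proof.* By compactness there are finitely many distinct minimizers $C^i$. Fix $\sigma<\rho$, and fix $\delta>0$ smaller than $r/2$ and all $\eta_{C^i}$. Let $\pi_i=\Pr[d_P(A(S),C^i)<\delta]$. Then $\sum_i\pi_i\to1$, Lemma 8 gives $\limsup\pi_i\le1-q(K/\sigma)$, and
$$stab(A,P,m)\ge(r-2\delta)\sum_{i\ne j}\pi_i\pi_j .$$
A probability vector with entries at most $1-x$, where $x\le1/2$, has sum of squares at most $x^2+(1-x)^2$. Let $m\to\infty$, $\delta\downarrow0$ and $\sigma\uparrow\rho$. Since $q$ is lower semicontinuous, the bound follows.

For two minimizers put $g=(\psi_{C^1}-\psi_{C^2})/\rho$, and define $a\ge0$ by $\Phi(-a)=q(K/\rho)$. The definition of $q$ gives $t\Phi(a-t)\le K/\rho$ for all $t>0$. Output $C^2$ if $\sqrt m\,P_Sg>a$, and $C^1$ otherwise.

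Under $P_{h/\sqrt m}$ the statistic converges in distribution to $N(\theta,1)$, where $\theta=P(hg)$. By Proposition 7, one of the two outputs has excess risk $(\rho|\theta|+o(1))/\sqrt m$, and the other has excess risk $o(m^{-1/2})$. The former is chosen with limiting probability at most $\Phi(a-|\theta|)$. As $\rho|\theta|\Phi(a-|\theta|)\le K$, the algorithm is $K$-accurate. Its instability on $P$ tends to $2r\Phi(a)\Phi(-a)$. □

## 5 Stability of center based clustering

### 5.1 Prototype risks

All our applications have a common form. There is a metric space $W$ of prototypes, and a cost $e_Q(x,a)$ for $a\in W$ which may depend on the distribution. For $w\in W^k$ let
$$J_Q(C,w)=\int e_Q(x,w_{C(x)})\,dQ(x),\qquad R(Q,C)=\min_wJ_Q(C,w).$$
We assume that the minimum is attained, as it is in each application.

Write $e=e_P$ and $f_w(x)=\min_je(x,w_j)$. Let $V(w)$ be the clustering which sends $x$ to the first index attaining this minimum. Then $opt(P)=\inf_wPf_w$. Let $\Theta$ be the set of $w$ attaining the infimum.

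**Lemma 11 (Regularity).** *Assume the following.*

- (P1) *The cost $e$ is bounded below and continuous in the prototype. For prototypes in any compact set it is dominated by an integrable function. For some $\epsilon>0$ the set $\{w:Pf_w\le opt(P)+\epsilon\}$ is compact.*
- (P2) *For $w\in\Theta$, almost every $x$ has only one cheapest index, and $w$ is the only minimizer of $J_P(V(w),\cdot)$.*
- (P3) *There is a bounded measurable $\kappa(x,a,y)$, continuous in $a$, such that for every direction $h$, uniformly in $x$ and $a$,*
$$e_{P_{th}}(x,a)=e(x,a)+t\int\kappa(x,a,y)h(y)\,dP(y)+O(t^2).$$

*Then $R$ is regular at $P$. Up to null sets, its minimizers are the clusterings $C=V(w)$ with $w\in\Theta$, and*
$$\psi_C=f_w+H_w-\text{const},\qquad H_w(y)=\int\kappa(x,w_{C(x)},y)\,dP(x).$$

*Proof.* For any $C$ and $w$ put $\xi_{C,w}(y)=e(y,w_{C(y)})+\int\kappa(x,w_{C(x)},y)\,dP(x)$.

Suppose that $J_P(C^n,w^n)\to opt(P)$. Since $Pf_{w^n}\le J_P(C^n,w^n)$, along a subsequence $w^n\to w\in\Theta$. By dominated convergence, $e(\cdot,w^n_j)\to e(\cdot,w_j)$ in $L^1(P)$ for every $j$. So the non-negative function $e(x,w_{C^n(x)})-f_w(x)$ has integral tending to zero. Where $C^n\ne V(w)$, this function is at least the gap between the two smallest costs, which is positive almost everywhere. Therefore, along the subsequence,
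$$P(C^n\ne V(w))\to0\qquad\text{and}\qquad\xi_{C^n,w^n}\to f_w+H_w\ \text{ in }L^1(P).\tag{3}$$
This proves (R2) and the description of $M$. By (P2), the partition $V(w)$ determines $w$ up to order, so $\psi_C$ is well defined.

By (P3), uniformly in $C$ and $w$,
$$J_{P_{th}}(C,w)=J_P(C,w)+tP(h\xi_{C,w})+O(t^2).$$
Here $P(h\xi_{C,w})=O(1+|J_P(C,w)|)$, because $e$ is bounded below. Also $R(P,\cdot)$ is bounded, since all cells may use one fixed prototype.

Let $w$ and $w'$ be optimal for $C$ under $P$ and $P_{th}$, respectively. From $J_{P_{th}}(C,w')\le J_{P_{th}}(C,w)$ we get $J_P(C,w')\le R(P,C)+O(t)$, uniformly in $C$. Moreover,
$$tP(h\xi_{C,w'})-O(t^2)\le R(P_{th},C)-R(P,C)\le tP(h\xi_{C,w})+O(t^2).$$
This gives (R1). In the situation of (R3), every subsequence has a further subsequence along which (3) applies to both bounds, with limit clusterings at distance zero from $C$. Hence both bounds equal $t_nP(h\psi_C)+o(t_n)$. □

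**Definition 12 ($\tau$-minimizer).** *Let $\tau\ge0$. A* $\tau$-minimizer *is an algorithm which finds $\hat w$ with $P_S\min_je_{P_S}(\cdot,\hat w_j)\le opt(P_S)+\tau/\sqrt m$, and sends each $x\in X$ to an index minimizing $e_{P_S}(x,\hat w_j)$.*

Exact empirical risk minimization is the case $\tau=0$.

**Lemma 13.** *Let $A$ be a $\tau$-minimizer, and put $f^Q_w=\min_je_Q(\cdot,w_j)$. If $\Gamma\subset W^k$ contains $\hat w$ and a minimizer $w^*$ of $Qf_w^Q$, then*
$$\Delta(Q,A(S))\le\tau/\sqrt m+4\epsilon_S+Z_S,$$
*where $\epsilon_S=\sup|e_{P_S}-e_Q|$ and $Z_S=\sup_{w,w'\in\Gamma}(Q-P_S)(f^Q_w-f^Q_{w'})$.*

*Proof.* The assignment rule gives $R(Q,A(S))\le Qf^Q_{\hat w}+2\epsilon_S$. The choice of $\hat w$ gives $P_S(f^Q_{\hat w}-f^Q_{w^*})\le\tau/\sqrt m+2\epsilon_S$. Replacing $P_S$ by $Q$ on the left costs at most $Z_S$. □

So, by Markov's inequality, to prove accuracy it suffices to bound $4\epsilon_S+Z_S$ for $Q=Q_m$, outside events of vanishing probability, by a variable of expectation $O(m^{-1/2})$. For large $m$ the constant must not depend on $h$.

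**Note 2:** We use a standard fact (van der Vaart, 1998, Theorem 19.5, Example 19.7 and Corollary 19.35). Let $\Gamma$ be a compact subset of a Euclidean space, and let $|g_w-g_{w'}|\le b\,|w-w'|$ for $w,w'\in\Gamma$, with $b\in L^2(Q)$. Then for $S\sim Q^m$,
$$\mathbb E\sup_{w,w'}(Q-P_S)(g_w-g_{w'})\le c_\Gamma\|b\|_{L^2(Q)}/\sqrt m.$$
If also $g_w\in L^2(Q)$, the process $\sqrt m(P_S-Q)g_w$ converges in distribution, in the supremum norm, to a continuous centered Gaussian process with the same covariance.

### 5.2 Powers of the Euclidean distance

Let $X\subset\mathbb R^d$, $W=\mathbb R^d$ and $e_Q(x,a)=|x-a|^p$ with $p\ge1$. This is $k$-means for $p=2$ and $k$-medians for $p=1$.

We call $P$ *admissible* if $P|x|^p<\infty$ and its support has at least $k$ points. For $p=1$ we also require that $P$ has no atoms and that every cell of every $V(w)$, $w\in\Theta$, has a unique median. These extra requirements hold for every density if $d\ge2$, and for every density whose support is an interval if $d=1$.

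**Theorem 14 (Center based clustering).** *Let $P$ be admissible.*

1. *The risk is regular at $P$, with $\psi_{V(w)}=f_w-opt(P)$.*
2. *If $P|x|^{2p-2}<\infty$, which is automatic for $p\le2$, every $\tau$-minimizer is accurate.*
3. *If hyperplanes have probability zero, an accurate algorithm is stable on $P$ if and only if $P$ has a unique minimizer.*
4. *If $p>1$ and $P$ has finite support, a $0$-minimizer is stable on $P$ if and only if $P$ has a unique minimizer.*

*Proof.* 1. Under our moment and support assumptions, the optimal cost of $k$ centers is strictly below that of $k-1$ centers, and the sublevel sets of $Pf_w$ below the latter value are compact (Graf and Luschgy, 2000, Theorem 4.12). This gives (P1). It also shows that optimal centers are distinct and have cells of positive mass. Condition (P3) holds with $\kappa=0$. The best center of such a cell is unique, by strict convexity if $p>1$ and by assumption if $p=1$.

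To exclude ties, let $a\ne b$ and let $T$ be a set of positive mass in the bisector of $a$ and $b$. On $T$ we have $\langle a-x,a-b\rangle=|a-b|^2/2>0$, and hence
$$\int_T\nabla_a|x-a|^p\,dP(x)\ne0.\tag{4}$$
Suppose that for $w\in\Theta$ the set $T$ on which both $w_i$ and $w_j$ are nearest has positive mass. Assigning $T$ to $i$ or to $j$ is optimal in either case. So the gradient of the cost of cell $i$ vanishes at $w_i$ both with and without $T$, contradicting (4). Thus (P2) holds and Lemma 11 applies.

2\. Let $\Gamma$ be the compact set in (P1). For every $w$, the map $Q\mapsto(Qf_w)^{1/p}$ is 1-Lipschitz in the $p$-Wasserstein distance, and $P_S\to P$ in this distance almost surely. Hence $\hat w\in\Gamma$ with probability tending to one under $P^m$, and by Note 1 also under $Q_m^m$. Since $dQ_m/dP\to1$ uniformly, for large $m$ the optimal centers for $Q_m$ lie in $\Gamma$, and $Q_m\le2P$. Apply Lemma 13 with $\epsilon_S=0$, and Note 2 with $b(x)=c(1+|x|)^{p-1}$.

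3\. Let $C=V(w)$ and $C'=V(w')$, with $w,w'\in\Theta$ and $f_w=f_{w'}$ almost everywhere. If $P(C_i\cap C'_j)>0$, then $|x-w_i|=|x-w'_j|$ on a set of positive mass, which forces $w_i=w'_j$. So the two sets of centers coincide. Several minimizers therefore imply $\rho>0$, and Theorem 9 applies.

4\. By part 2 and Theorem 9, only the case of several minimizers with $\rho=0$ remains. The support has finitely many partitions, and the output is a minimizer with probability tending to one. So it suffices to show that each minimizer $C=V(w)$ is empirically suboptimal with probability bounded away from zero.

Take a distinct minimizer $C'=V(w')$. Then $f_w=f_{w'}$ on the support. A center common to $w$ and $w'$ has the same cell in both, because there are no ties. Such cells cancel in $R(Q,C)-R(Q,C')$, and we discard them. No remaining center is a support point, since $f_w$ and $f_{w'}$ would both vanish there.

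The cost of each remaining cell is therefore smooth near its center, with a positive definite Hessian $\Sigma_i$. For a small signed measure $\nu$ of total mass zero on the support, the implicit function theorem gives
$$R(P+\nu,C)-R(P+\nu,C')=B'(\nu)-B(\nu)+o(|\nu|^2).$$
Here $B(\nu)=\frac12\sum_ig_i^\top\Sigma_i^{-1}g_i$ with $g_i=\int_{C_i}\nabla_{w_i}|x-w_i|^p\,d\nu$, and $B'$ is defined in the same way from $C'$.

Choose remaining cells with $P(C_i\cap C_j')>0$, and let $\nu=(1_{C_i}-P(C_i))P$. On each cell of $C$ this is a multiple of $P$, so $B(\nu)=0$. On the other hand, $g'_j$ is the integral of the gradient over $C_i\cap C'_j$ with respect to $P$. The support points in this set lie in the bisector of $w_i$ and $w'_j$, so $B'(\nu)>0$ by (4).

Thus $B'-B$ is positive on a non-empty open cone. The Gaussian limit of $\sqrt m(P_S-P)$ is non-degenerate on the measures of total mass zero, so it gives this cone positive probability. □

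### 5.3 The exponent is exact

Let $X$ be the unit ball and $\Gamma=[-1,1]^{dk}$. Projecting an outside center onto the ball decreases its distance to all points of $X$. So $\Gamma$ contains optimal centers for every $Q$, and it contains $\Theta$ for admissible $P$. There are constants $L$ and $K_0$, depending only on $d,k,p$, such that
$$|f_w-f_{w'}|\le L|w-w'|_\infty\qquad\text{and}\qquad\mathbb EZ_S\le K_0/\sqrt m\quad\text{for all }Q\text{ and }m.$$

In the spirit of Hodges' estimator, our algorithm keeps a default solution until the sample rejects it. The best default is a minimizer which attains $\rho$, and the difficulty is to find one in a stable way.

Put $N(\epsilon)=\{w\in\Gamma:P_Sf_w\le opt(P_S)+\epsilon\}$. Consider the closed dyadic subcubes of $\Gamma$, in a fixed order. A cube $I$ of level $\ell$ has side $2^{1-\ell}$, and we denote its midpoint by $w_I$. Call a cube *active* if it meets $N(m^{-1/4})$. The algorithm $A_{\tau,\ell}$ has three steps.

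1. For each active cube $I$ of level $\ell$, compute $\hat v(I)=\max_{I'}P_S(f_{w_I}-f_{w_{I'}})^2$, where $I'$ ranges over the active cubes of level $\ell$. Select the first $I$ with $\hat v(I)\le\min\hat v+m^{-1/4}$.
2. Pass to the first active child of the current cube, $m$ times. Let $\tilde w$ be the midpoint of the last cube.
3. Output $V(\hat w)$, where $\hat w$ is a point of $N(\tau/\sqrt m)$ nearest to $\tilde w$.

We make no claim about its running time.

**Theorem 15 (Upper bound).** *For every distribution on the ball and every $m$, the expected excess risk of $A_{\tau,\ell}$ is at most $(\tau+K_0)/\sqrt m$. For every admissible $P$ and $\tau>K_0$,*
$$stab(A_{\tau,\ell},P)\le2\exp\Big(-\frac{(\tau-K_0)^2}{2(\rho+4L2^{-\ell})^2}\Big),$$
*and the algorithm is stable if $\rho=0$. If instead $\tau=\tau_m\to\infty$, however slowly, it is stable on every admissible $P$.*

*Proof.* The risk bound is Lemma 13.

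Since $Z_S=O_P(m^{-1/2})$, with probability tending to one a fixed cube is active exactly if it meets $\Theta$. Define $v(I)$ like $\hat v(I)$, using $P$ and the cubes which meet $\Theta$. Then $\hat v=v+O_P(m^{-1/2})$. So with probability tending to one, step 1 selects the first minimizer $I^*$ of $v$.

Likewise, for any fixed number of levels, step 2 follows the chain of first children which meet $\Theta$. This deterministic chain shrinks to a point $w^\circ\in\Theta\cap I^*$. Hence $\tilde w\to w^\circ$ in probability.

For $w\in\Theta$ let $\rho(w)=\max_{w'\in\Theta}\|f_w-f_{w'}\|_2$, so that $\rho=\min_{w\in\Theta}\rho(w)$. If $w$ lies in the cube $I$ of level $\ell$, then $|\sqrt{v(I)}-\rho(w)|\le2L2^{-\ell}$. Therefore $\rho(w^\circ)\le\rho+4L2^{-\ell}$.

If $w^\circ\in N(\tau/\sqrt m)$, then $|\hat w-w^\circ|\le2|\tilde w-w^\circ|$. The map $w\mapsto V(w)$ is $d_P$-continuous at $w^\circ$ by (P2). The triangle inequality now gives
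$$stab(A_{\tau,\ell},P)\le2\limsup_m\Pr[Y_m>\tau],\qquad Y_m=\sqrt m\,\big(P_Sf_{w^\circ}-opt(P_S)\big).$$
Since $Y_m\le\sqrt mZ_S$ is bounded in probability, this proves the claim for $\tau_m\to\infty$.

Let $\Theta_\delta$ be the closed $\delta$-neighborhood of $\Theta$ in $\Gamma$. With probability tending to one, $N(0)\subset\Theta_\delta$, and then
$$Y_m\le\sup_{w\in\Theta_\delta}\sqrt m\,(P_S-P)(f_{w^\circ}-f_w).$$
By Note 2 the process on the right converges to a continuous Gaussian process $G_w$. Letting $m\to\infty$ and then $\delta\downarrow0$, we get $\limsup_m\Pr[Y_m>\tau]\le\Pr[\sup_\Theta G\ge\tau]$.

On $\Theta$ the variance of $G$ is at most $\rho(w^\circ)^2$, and $\mathbb E\sup_\Theta G\le K_0$ by Fatou's lemma. If $\rho=0$, then $G$ vanishes on $\Theta$. Otherwise the Gaussian concentration inequality of Borell and Tsirelson–Ibragimov–Sudakov bounds the probability by $\exp(-(\tau-K_0)^2/(2\rho(w^\circ)^2))$. □

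**Corollary 16 (The price of stability).** *Let $s_K(P)$ be the infimum of $stab(A,P)$ over all algorithms whose expected excess risk is at most $K/\sqrt m$ for all $m$ and all distributions on the ball. Let $P$ be admissible. If $\rho=0$, then $s_K(P)=0$ for $K>2K_0$. If $\rho>0$, then*
$$\lim_{K\to\infty}\frac{\log s_K(P)}{K^2}=-\frac1{2\rho^2}.$$
*The algorithms $A_{K-K_0,\lceil K\rceil}$ achieve this for all admissible $P$ at once.*

*Proof.* The upper bound is Theorem 15. The lower bound follows from Theorem 9 and (1) by letting $\sigma\uparrow\rho$. □

### 5.4 Two examples

Consider 3-means for the mixture of the uniform distributions on $[0,4]$ and $[20,22]$, with weights $1/5$ and $4/5$. This distribution has no symmetry. The centers $(1,3,21)$ and $(2,20.5,21.5)$ both have risk $1/3$. An optimal solution needs a center within distance 2 of each interval, so no cell meets both intervals, and these are the only two optima. Direct integration gives $r=17/50$ and $\rho^2=7/12$. By Theorem 10, the least instability of a $K$-accurate algorithm is exactly $\frac{17}{25}q(1-q)$, where $q=q(K\sqrt{12/7})$, provided that $q\le1/2$.

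Now consider 2-means for the uniform distribution on the four corners of a square. A rotation exchanges the two minimizers, and exact minimization is unstable. But both minimizers have the same constant loss $f_w$, so $\rho=0$, and the accurate algorithm of Theorem 15 is stable. Thus symmetry is neither necessary nor sufficient for instability to be unavoidable.

## 6 Stability of spectral clustering

In this section $X$ is a compact subset of an open ball $\Omega\subset\mathbb R^d$, and $P$ has a Lebesgue density. No smoothness of the density is needed. The similarity is $s(x,y)=\exp(-\gamma|x-y|^2)$ with fixed $\gamma>0$, and the degree function is $\deg_Q(x)=\int s(x,y)\,dQ(y)$.

The cost now depends on the distribution, so the influence functions contain the extra term $H_w$. We have to rule out that this term cancels the difference between two minimizers. The reason it cannot is that $H_w$ is analytic, whereas $f_w$ is analytic only on each cell. Recall that a real analytic function on $\Omega$ which vanishes on a set of positive Lebesgue measure is zero.

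**Lemma 17.** *Assume (P1)–(P3), with $W$ a subset of a vector space. Suppose that each $w\in\Theta$ has distinct prototypes, and that $H_w$ and all $e(\cdot,w_j)$ are real analytic on $\Omega$. Suppose also that for prototypes $a,a',b,b'$ occurring in $\Theta$,*
$$e(\cdot,a)-e(\cdot,a')=e(\cdot,b)-e(\cdot,b')\ \text{ on }\Omega\quad\Longrightarrow\quad a-a'=b-b'.\tag{5}$$
*Then distinct minimizers have distinct influence functions.*

*Proof.* Let $C=V(w)$ and $C'=V(w')$ have the same influence function. Then $f_w-f_{w'}=H$ almost everywhere, where $H=H_{w'}-H_w+\text{const}$ is analytic. If $P(C_i\cap C'_j)>0$, then $e(\cdot,w_i)-e(\cdot,w'_j)=H$ on a set of positive measure, and hence on $\Omega$. By (5), the vector $w_i-w'_j$ is the same for all such pairs $(i,j)$. As the prototypes are distinct, $i$ determines $j$ and conversely. So $d_P(C,C')=0$. □

### 6.1 The standard algorithm

The operator
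$$T_Qu(x)=\frac1{\deg_Q(x)}\int s(x,y)u(y)\,dQ(y)$$
is compact and self-adjoint on $L^2(\deg_Q\,dQ)$, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. Let $F_Q:X\to\mathbb R^k$ consist of $k$ leading orthonormal eigenfunctions, extended to all points by $u=T_Qu/\lambda$. For $Q=P_S$ this is the embedding of Shi and Malik (2000) with its natural extension.

Spectral clustering applies $k$-means to the embedded sample. It thus corresponds to the cost $e_Q(x,a)=|F_Q(x)-a|^2$, and the minimizers for $P$ are the limit clusterings. We allow the $k$-means step an error of $\tau/\sqrt m$, with centers in the convex hull of the embedded sample.

**Theorem 18 (Normalized spectral clustering).** *Suppose that $\lambda_k>\lambda_{k+1}$ for $T_P$. Then the risk is regular at $P$, and spectral clustering is accurate. This algorithm, and every other accurate one, is stable on $P$ if and only if the limit clustering is unique.*

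*Proof.* Write $F=F_P=(u_1,\dots,u_k)$, with $u_1$ constant. The functions $u_i$ are real analytic.

*The embedding is smooth in the distribution.* As in Rosasco et al. (2010), we work in a Sobolev space $E$ on $\Omega$ of integer order greater than $d/2$. It is a Hilbert space, it embeds continuously into $C(\bar\Omega)$, and multiplication is continuous on it. Distributions on $X$ are elements of the dual $E^*$, and the point masses $\delta_y$ are bounded in $E^*$.

For $\nu\in E^*$ let $G_\nu u(x)=\nu(s(x,\cdot)u)$. Since $s$ is smooth, $\nu\mapsto G_\nu$ is a bounded linear map into the compact operators on $E$. Since $1/\deg_P\in E$, the operator $T_\nu u=G_\nu u/G_\nu1$ is a smooth function of $\nu$ near $P$.

For a distribution $Q$, the operators $T_Q$ on $E$ and on $L^2(Q)$ are the products, in the two orders, of a restriction map and an integral operator. They therefore have the same non-zero eigenvalues, with the same algebraic multiplicities.

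Take a circle which encloses $\lambda_1,\dots,\lambda_k$ and leaves the rest of the spectrum of $T_P$ outside. For $\nu$ near $P$, the projection $\Pi_\nu=\frac1{2\pi\mathrm i}\oint(z-T_\nu)^{-1}dz$ has rank $k$ and is smooth in $\nu$. Put
$$U_\nu=(\Pi_\nu u_i)_{i\le k},\qquad\Sigma_\nu=\nu\big((G_\nu1)\,U_\nu U_\nu^\top\big),\qquad F_\nu=\Sigma_\nu^{-1/2}U_\nu .$$
As $\Sigma_P$ is the identity, $\nu\mapsto F_\nu\in E^k$ is smooth, bounded and Lipschitz on a neighborhood $\mathcal U$ of $P$. For a distribution $Q\in\mathcal U$ it gives an orthonormal basis of the span of the $k$ leading eigenfunctions. It thus agrees with the spectral embedding up to an orthogonal map, which does not affect $k$-means.

*Regularity and accuracy.* Let $W$ be a closed ball around the origin containing $F_\nu(X)$ for all $\nu\in\mathcal U$. Then (P1) holds. Let a dot denote the derivative in $\nu$ at $P$. Since $hP=\int h(y)\delta_y\,dP(y)$ in $E^*$, condition (P3) holds with
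$$\kappa(x,a,y)=2\big\langle F(x)-a,\dot F[\delta_y](x)\big\rangle.$$
The function $u_2$ is analytic and non-constant, so the law of $F(x)$ has no atoms. The proof of Theorem 14(1), applied to this law, gives (P2) and shows that optimal prototypes are distinct cell means.

For $S\sim Q_m^m$ we have $\mathbb E\|P_S-Q_m\|_{E^*}^2\le\sup_y\|\delta_y\|_{E^*}^2/m$, and $Q_m\to P$ in $E^*$. So with probability tending to one, $P_S\in\mathcal U$ and $\epsilon_S\le c\|P_S-Q_m\|_{E^*}$. Note 2, with $\Gamma=W^k$ and constant $b$, bounds $\mathbb EZ_S$. Accuracy follows from Lemma 13.

*The influence functions differ.* Differentiating $T_\nu$ gives
$$\dot T[\delta_y]u_i=s(\cdot,y)\,\frac{u_i(y)-\lambda_iu_i}{\deg_P}.$$
This is a real analytic function of $y\in\Omega$ with values in $E$, because $y\mapsto s(\cdot,y)$ extends to an entire map. The same then holds for
$$\dot U_i[\delta_y]=\Big(\frac1{2\pi\mathrm i}\oint\frac{(z-T_P)^{-1}}{z-\lambda_i}\,dz\Big)\dot T[\delta_y]u_i,$$
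since the operator in parentheses is bounded and does not depend on $y$. Next,
$$\dot\Sigma[\delta_y]=\deg_P(y)F(y)F(y)^\top+P\big(s(\cdot,y)FF^\top\big)+P\big(\deg_P\,(\dot U[\delta_y]F^\top+F\dot U[\delta_y]^\top)\big)$$
is analytic in $y$. Hence so is $\dot F[\delta_y]=\dot U[\delta_y]-\frac12\dot\Sigma[\delta_y]F$. As $H_w(y)$ is a bounded linear functional of $\dot F[\delta_y]$, it is analytic too.

Finally we check (5). Put $z=a-a'-b+b'$. The hypothesis says that $\langle F,z\rangle$ is constant. All optimal prototypes have first coordinate $u_1$, so $z_1=0$. The functions $u_2,\dots,u_k$ are orthonormal and orthogonal to the constants, so $z=0$.

By Lemma 17, several limit clusterings imply $\rho>0$. Theorem 9 completes the proof. □

### 6.2 The kernel $k$-means version

The second version minimizes the normalized cut through its representation as weighted kernel $k$-means (Dhillon et al., 2005). Let $\mathcal H$ be the reproducing kernel Hilbert space of $s$ on $\mathbb R^d$, and let $\phi(x)=s(x,\cdot)$. The elements of $\mathcal H$ are real analytic functions. For a clustering $C$ put $\mu_j=\int_{C_j}\phi\,dQ$ and $v_j=\int_{C_j}\deg_Q\,dQ$. The normalized cut is
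$$R(Q,C)=k-\sum_j\|\mu_j\|^2/v_j,\qquad\text{with }0/0=0.$$
This is the prototype risk for
$$e_Q(x,a)=k+\deg_Q(x)\|a\|^2-2a(x),$$
and a cell of positive mass has the unique best prototype $\mu_j/v_j$. Let $s_0=\min_{X\times X}s>0$. We take for $W$ the closed convex hull of $\{0\}\cup\phi(X)/s_0$, which is compact and contains all these prototypes.

**Theorem 19 (Normalized cut).** *The normalized cut is regular at $P$, and every $\tau$-minimizer is accurate. An accurate algorithm is stable on $P$ if and only if the normalized cut has a unique minimizer.*

*Proof.* Condition (P1) holds by compactness, and (P3) holds with $\kappa(x,a,y)=s(x,y)\|a\|^2$. In particular $H_w$ is analytic.

Let $w\in\Theta$, and suppose that a cell of $V(w)$ is null. Split another cell into two parts of positive mass, and give one part the unused label. The map $\nu\mapsto\int\phi\,d\nu$ is injective on finite signed measures, because the Fourier transform of the Gaussian has no zeros. So the two parts have different best prototypes, and the risk strictly decreases, which is impossible.

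Hence all cells have positive mass. It follows that the $w_j$ are distinct, that $w_j=\mu_j/v_j$, and that $\langle w_j,\deg_P\rangle=1$.

Consider a linear combination $\sum_i\alpha_ie(\cdot,a_i)$, where the $a_i$ occur in $\Theta$ and $\sum_i\alpha_i=0$. It equals $\beta\deg_P-2z$, where $\beta$ is a number and $z=\sum_i\alpha_ia_i$ is orthogonal to $\deg_P$. If the combination vanishes on $\Omega$, then by analyticity it is zero in $\mathcal H$, and so $z=0$. This proves (5). It also shows that $e(\cdot,w_i)-e(\cdot,w_j)$ is not identically zero for $i\ne j$. So ties have probability zero, and (P2) holds.

For accuracy, note that $\epsilon_S\le s_0^{-2}\|\deg_{P_S}-\deg_Q\|_{\mathcal H}$, which has expectation at most $s_0^{-2}/\sqrt m$. Further,
$$f_w^Q(x)=k+\min_j\big\langle\phi(x),\,\|w_j\|^2\deg_Q-2w_j\big\rangle,$$
where the vectors in the second argument have norm at most $B=s_0^{-2}+2s_0^{-1}$. By the vector contraction inequality of Maurer (2016), the Rademacher average of a class of minima of $k$ functions is at most $\sqrt2$ times the sum of the Rademacher averages of the $k$ classes. Each of these is at most $B/\sqrt m$. Symmetrization gives $\mathbb EZ_S\le4\sqrt2\,kB/\sqrt m$.

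The theorem now follows from Lemmas 11, 13 and 17 and Theorem 9. □

## 7 Conclusions

For a regular risk, an algorithm can be both stable and accurate at rate $m^{-1/2}$ exactly when all optimal clusterings have the same influence function. For center based clustering, the radius of these functions gives the exact exponent of the trade-off, and any slower rate removes the obstruction. For the center based and spectral risks studied here, a density makes the influence functions of distinct minimizers differ. In these cases the conjecture of Ben-David et al. (2006) holds for every accurate algorithm.

We have not treated standard spectral clustering when $\lambda_k=\lambda_{k+1}$, where the limit embedding itself is ambiguous. It would also be interesting to find the exact trade-off at a fixed $K$ for more than two minimizers.
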